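# A Complete Convex Parameterization of Coercive Semiseparable Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel learning with Tessellated Kernels (TKs) replaces positivity of a piecewise polynomial, or *semiseparable*, kernel by positivity of a matrix. The matrix condition is known to be sufficient. In this paper we prove a converse in every dimension. Call a kernel on $[0,1]^n$ *coercive* if its reproducing kernel Hilbert space is a mixed Sobolev space. We show that every coercive semiseparable kernel is exactly a TK, once the TK integral is given $3^n$ fixed weights. The degree needed in each variable is polynomial in $n$ and in the degree, Sobolev order and condition number of the kernel. As a consequence, we determine which kernels can be approximated within a factor $1+\epsilon$, on all data sets at once, by the original unweighted TKs with positive definite parameter. Finally, coercivity cannot be weakened to universality: in dimension 27, no decidable system of positivity certificates covers all universal semiseparable kernels with rational coefficients.

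**Keywords:** kernel functions, kernel learning, semiseparable kernels, semidefinite programming, sums of squares

## 1. Introduction

Kernel learning (Lanckriet et al., 2004) leaves the choice of kernel to an optimization algorithm, which needs a convex description of a set of positive kernels. Because positivity is a condition on every finite data set, such descriptions are built from sufficient conditions. A kernel which the sufficient condition misses can never be learned.

Colbert and Peet (2020) asked that a set of kernels be tractable, dense and universal, and for this purpose proposed the Tessellated Kernels
$$k(x,y)=\int N(z,x)^TPN(z,y)\,dz,\qquad P\succeq0,$$
where $N$ consists of monomials multiplied by indicator functions. Talitckii, Colbert and Peet (2024) then gave an efficient algorithm for learning $P$. Every TK is semiseparable: it is polynomial once the signs of the differences $x_i-y_i$ are fixed. The construction goes back, in one variable, to Peet and Papachristodoulou (2008). It also underlies semidefinite tests for partial differential equations (e.g. Jagt and Peet, 2026).

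This work leaves two questions about what the framework can express. The first is whether positive matrices yield *all* positive semiseparable kernels. Converses are known for multiplier operators and for polynomial kernels (Peet, Papachristodoulou and Lall, 2009), but a polynomial kernel is never universal. The second concerns density, whose purpose is to let the learned kernel imitate an unknown ideal kernel. The known density theorem reproduces a kernel matrix on one data set, using a degree which depends on that data set. It does not produce one TK which imitates the ideal kernel on all data.

The main goal of this paper is to answer both questions for coercive kernels. Theorem 6 shows that every coercive semiseparable kernel on $[0,1]^n$, scalar or matrix-valued, is a TK with $3^n$ fixed weights, and gives a polynomial bound on the degree in each variable. Without weights the statement is false. However, Theorem 10 shows that unweighted TKs with $P\succ0$ approximate every piecewise smooth kernel that is coercive of order one. The error is a factor $1+\epsilon$ in the order of positive kernels, so the degree does not depend on the data. The same theorem characterizes all kernels which can be so approximated.

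Theorem 6 is a Positivstellensatz. Its closest analogues are the theorem of Schmüdgen (1991), with the degree bounds of Laurent and Slot (2023), and the theorem of Dritschel (2004) on strictly positive trigonometric polynomials, which corresponds to stationary kernels on a lattice. General noncommutative results (Helton and McCullough, 2004) require positivity in every representation of an algebra, and give neither degree bounds nor the triangular factors of a TK.

The proof has two main steps. In one dimension we use a storage function in the sense of Willems (1972). The existence of such functions is classical (Anderson, Moore and Loo, 1969; Gohberg and Krein, 1970), and our task is to make one polynomial without losing exactness. To pass to $n$ dimensions, we write the identity map on semiseparable kernels as the difference of two completely positive maps with values in the weighted TKs, the second of which is small. The use of positive maps near the identity is borrowed from operator algebras (Choi and Effros, 1978) and from polynomial optimization (Fang and Fawzi, 2021).

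In addition, we examine the role of universality. On an interval, and under a nondegeneracy condition, a positive semiseparable kernel is a weighted TK exactly when it is universal (Corollary 11). In dimension 3 a universal semiseparable kernel need not be a weighted TK, and in dimension 27 no decidable extension of the framework can include them all (Section 7).

## 2. Notation

Let $X=[0,1]^n$ and $Y=[0,2]^n$. We write $x\vee y$ for the elementwise maximum and $\mathbf I$ for the indicator of the positive orthant. The letter $C$ denotes an absolute constant whose value may change.

For $k:X\times X\to\mathbb R^{q\times q}$, let $k^\top(x,y)=k(y,x)^T$. The kernel is *symmetric* if $k=k^\top$. It is *positive*, written $k\succeq0$, if in addition every block matrix $[k(x_a,x_b)]$ is positive semidefinite. In a matrix expression, a scalar kernel stands for its product with the identity. For finite signed measures, $k[\mu,\nu]=\iint k\,d\mu\,d\nu$.

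We use four classical facts.

- **(F1)** A polynomial of degree $r$ bounded by $1$ on $[0,1]$ has derivative bounded by $2r^2$ there (Markov). A polynomial of total degree $r$ bounded by $1$ on either triangle cut from $[0,1]^2$ by the diagonal has gradient bounded by $Cr^2$ there (Wilhelmsen, 1974).
- **(F2)** A symmetric matrix polynomial of degree at most $2d+1$ which is positive semidefinite on $[0,1]$ equals $zA(z)^TA(z)+(1-z)B(z)^TB(z)$ for matrix polynomials $A,B$ of degree at most $d$ (Dette and Studden, 2002).
- **(F3)** We have $k\preceq k'$ exactly when the reproducing kernel Hilbert space (RKHS) of $k$ is contractively contained in that of $k'$. Restriction to a subset does not increase the RKHS norm (Aronszajn, 1950).
- **(F4)** A continuous positive scalar kernel on $X$ is universal exactly when $k[\mu,\mu]>0$ for every $\mu\ne0$ (Sriperumbudur, Fukumizu and Lanckriet, 2011).

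## 3. Kernel Sets and Relative Density

In this section we define the kernels to be represented and the sense in which one kernel imitates another.

### 3.1 Semiseparability

**Definition 1.** A kernel is **semiseparable of degree $r\ge1$** if it is continuous and, on each of the $2^n$ cells obtained by fixing the signs of the $x_i-y_i$, it is a polynomial of total degree at most $r$ in each pair $(x_i,y_i)$.

Let $\mathcal S^n_r$ be the space of scalar kernels of this type, symmetric or not. Continuity across $x_i=y_i$ is a linear condition on the $i$th pair alone. Hence $\mathcal S_r^n$ is the $n$-fold tensor power of $\mathcal S_r^1$, which has dimension $(r+1)^2$.

When $n=1$, let $k_-$ and $k_+$ be the polynomials which agree with $k$ for $x\ge y$ and $x\le y$, respectively. The **jump** of $k$ is
$$J_k(x)=\partial_2(k_--k_+)(x,x).$$
A kernel of the form $\int_{x\vee y}^2F(z,x,y)\,dz$ has jump $F(x,x,x)$.

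### 3.2 Coercivity

For an integer $s\ge1$, give $H^s[0,1]$ the squared norm $\sum_{j<s}f^{(j)}(1)^2+\int_0^1(f^{(s)})^2$. Its $n$-fold tensor power is the mixed Sobolev space of order $s$, with reproducing kernel
$$k_s(x,y)=\prod_{i=1}^n\Big[\sum_{j<s}\frac{(1-x_i)^j(1-y_i)^j}{j!^2}+\int_{x_i\vee y_i}^1\frac{(z-x_i)^{s-1}(z-y_i)^{s-1}}{(s-1)!^2}\,dz\Big].$$
In particular, $k_1(x,y)=\prod_i(2-x_i\vee y_i)=\int_Y\mathbf I(z-x)\mathbf I(z-y)\,dz$.

**Definition 2.** A kernel is **coercive of order $s$** with **condition number $\kappa$** if $c\,k_s\preceq k\preceq c\kappa\,k_s$ for some $c>0$.

A bounded operator $T$ on the RKHS of $k_s$ has a kernel $k$, defined by $k(\cdot,y)=Tk_s(\cdot,y)$. Then $T^*$ has kernel $k^\top$, and $ak_s\preceq k\preceq bk_s$ exactly when $aI\preceq T\preceq bI$. For $s=1$ we write $T=T_k$ and $\|k\|_*=\|T_k\|$. This norm is multiplicative on tensor products.

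For a semiseparable kernel in one dimension, applying the right-hand side below to $k_1(\cdot,y)$ shows that
$$(T_kf)(x)=k(x,1)f(1)+\int_0^1\partial_2k(x,t)f'(t)\,dt.\tag{1}$$
Differentiating gives
$$(T_kf)'(x)=J_k(x)f'(x)+\partial_1k_+(x,1)f(1)+\int_0^1\partial_1\partial_2k(x,t)f'(t)\,dt,\tag{2}$$
where derivatives of $k$ are taken on each triangle. Thus $\|k\|_*<\infty$, and by tensor products the same holds for every semiseparable kernel. For $s=1$, the upper bound in Definition 2 is therefore automatic for symmetric semiseparable kernels.

### 3.3 Relative Density

**Definition 3.** A set $\mathcal K$ **matches** a positive kernel $k^*$ if for every $\epsilon>0$ there is $k\in\mathcal K$ with $k^*\preceq k\preceq(1+\epsilon)k^*$.

By (F3), such a $k$ satisfies $\|f\|_k^2\le\|f\|_{k^*}^2\le(1+\epsilon)\|f\|_k^2$ for every $f$. Hence, for every data set of every size and every nonnegative loss, the optimal values of $\|f\|^2+\text{loss}(f)$ for the two kernels agree within a factor $1+\epsilon$. The same is true of the hard margins.

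## 4. A Weighted Framework for Representation of Semiseparable Kernels

The set $\mathcal K_T$ of Talitckii, Colbert and Peet (2024), with their boundary parameter equal to $1$, consists of the kernels
$$k(x,y)=\int_{[-1,2]^n}N(z,x)^TPN(z,y)\,dz,\qquad N(z,x)=\begin{bmatrix}Z(z,x)\mathbf I(z-x)\\ Z(z,x)(1-\mathbf I(z-x))\end{bmatrix},\tag{3}$$
where $P\succeq0$ and $Z$ lists the monomials up to some total degree.

This set omits some coercive kernels. For $n=1$, expand $N$ as $[Z;-Z]\mathbf I+[0;Z]$. Only the term containing both indicators contributes to the jump, so $J_k$ is a sum of squares of polynomials. But $1+\int_{x\vee y}^1(2-z)\,dz$ lies between $k_1$ and $2k_1$ and has jump $2-x$.

We therefore add weights. The second block of $N$ will not be needed.

**Definition 4.** A **weight** is one of the $3^n$ functions $w(z)=\prod_iw_i(z_i)$ in which each $w_i$ is one of
$$z\,1_{[0,1]}(z),\qquad(1-z)\,1_{[0,1]}(z),\qquad1_{(1,2]}(z).$$
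Let $Z_d(z,x)$ be the vector of monomials of degree at most $d$ in each variable, tensored with $I_q$. The set $\mathcal W^d$ of **weighted TKs** consists of the kernels
$$k(x,y)=\sum_w\int_Yw(z)\,\mathbf I(z-x)\mathbf I(z-y)\,Z_d(z,x)^TP_wZ_d(z,y)\,dz,\qquad P_w\succeq0.\tag{4}$$

These kernels are positive, semiseparable and linear in the $P_w$. The weights sum to $1$ on $Y$, so $k_1\in\mathcal W^0$. The sets $\mathcal W^d$ are convex cones which increase with $d$ and are preserved by $k\mapsto A^TkA$ for constant $A$. A Kronecker product of $n$ one-dimensional members is an $n$-dimensional member.

In one dimension, membership can be tested as follows. Call $W(z;x,y)$ a **storage function** for a symmetric kernel $k$ if it is a symmetric polynomial kernel in $(x,y)$ for each $z\in[0,1]$, is continuously differentiable in $z$, and satisfies
$$W(z;z,y)=k_-(z,y),\qquad\partial_zW(z;\cdot,\cdot)\preceq0,\qquad W(1;\cdot,\cdot)\succeq0.\tag{5}$$

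**Lemma 5.** *If $k$ has a polynomial storage function of degree at most $d$ in each of $x,y$ and at most $2d+2$ in $z$, then $k\in\mathcal W^d$.*

**Proof.** By (5) and symmetry,
$$k(x,y)=W(x\vee y;x,y)=W(1;x,y)+\int_{x\vee y}^1-\partial_zW(z;x,y)\,dz.$$
A polynomial kernel is positive exactly when its coefficient matrix is positive semidefinite. The first term thus gives the third weight, and (F2), applied to the coefficient matrix of $-\partial_zW$, gives the other two. ∎

We can now state the main result.

**Theorem 6.** *Let $k$ be a $q\times q$ semiseparable kernel of degree $r$ on $[0,1]^n$ which is coercive of order $s$ with condition number $\kappa$. Then $k\in\mathcal W^d$ for some $d\le(2nrs\kappa)^C$, where $C$ is an absolute constant.*

**Note:** The matrices $P_w$ have order $q(d+1)^{2n}$. This is exponential in $n$, as is the dimension of $\mathcal S_r^n$. We have not optimized $C$.

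## 5. Construction of the Positive Matrices

In this section we prove Theorem 6. By scaling, we take $c=1$ in Definition 2. Steps 1–3 treat $s=1$, and Step 4 reduces the general case to this one.

### 5.1 Step 1: One Dimension

We first give $k_1$ a storage function with room to spare. For $r\ge1$ let
$$\chi_j(x)=\Big(\frac{z-x}{8r}\Big)^j,\qquad\Gamma_z(x,y)=\sum_{j=0}^r\chi_j(x)\chi_j(y),\qquad W_0=(2-z)\Gamma_z.$$
Then $W_0(z;z,y)=2-z$. Since $\partial_z\chi_j=\frac j{8r}\chi_{j-1}$, the coefficient matrix of $-\partial_zW_0$ in the basis $\chi_j$ is tridiagonal. Its diagonal entries equal $1$, and its other entries have modulus at most $1/4$. Hence $W_0$ is a storage function for $k_1$ with
$$-\partial_zW_0\succeq\tfrac12\Gamma_z,\qquad W_0(1;\cdot,\cdot)=\Gamma_1.\tag{6}$$

Let $E$ be a symmetric polynomial kernel of degree at most $r$ in each variable. Bounding its Taylor coefficients at $(z,z)$ by (F1) gives
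$$\pm E\preceq(2r)^{Cr}\sup_{[0,1]^2}\|E\|\;\Gamma_z.\tag{7}$$

**Lemma 7.** *If $n=1$ and $k$ is a $q\times q$ semiseparable kernel of degree $r$ with $k_1\preceq k\preceq\kappa k_1$, then $k\in\mathcal W^d$ for some $d\le(2r\kappa)^C$, independent of $q$.*

**Proof.** Let $h=k-\frac12k_1$. For $z\in[0,1]$, give $H^1([z,1];\mathbb R^q)$ the inner product
$$\langle f,g\rangle_z=f(1)^Tg(1)+\int_z^1f'^Tg'.$$
At $z=1$ this space is $\mathbb R^q$. For matrix-valued functions, inner products are taken column by column.

Let $T_z$ be the operator (1) for $h$, with the integral taken over $[z,1]$. It is self-adjoint with spectrum in $[\frac12,\kappa]$. The RKHS of $h$ on $[z,1]$ has inner product $\langle f,T_z^{-1}g\rangle_z$.

*An exact storage function.* Put $v_x(u)=h_-(u,x)$ and
$$W(z;x,y)=\langle v_x,T_z^{-1}v_y\rangle_z.$$
This is a positive polynomial kernel of degree at most $r$ in each of $x,y$. By (F3), it is nonincreasing in $z$. On $[z,1]$ we have $v_z=h(\cdot,z)$, so the reproducing property gives $W(z;z,y)=h_-(z,y)$.

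Expanding $\langle v_x-v_z,T_z^{-1}(v_y-v_z)\rangle_z$ and using the Neumann series for $T_z^{-1}$, we obtain
$$W=h_-(z,y)+h_-(z,x)^T-h(z,z)+\sum_{j\ge0}A_j,\qquad A_j=\tfrac1\kappa\big\langle v_x-v_z,\,(I-T_z/\kappa)^j(v_y-v_z)\big\rangle_z.$$
Every $A_j$ is symmetric and vanishes at $x=z$. Hence the truncation $W_N$ of this series to $j\le N$ satisfies the equality in (5) exactly.

*The truncation is polynomial.* Suppose $f$ is a polynomial in $(u,z)$. Splitting the integral in (1) at $t=u$ shows that $T_zf$ is also a polynomial in $(u,z)$, with total degree larger by at most $r$. Thus $A_j$ is a polynomial of degree at most $(j+2)r$ in $z$.

*The error is small.* We have $\|h\|\le2\kappa$ on $[0,1]^2$. By (F1), the coefficients of $h_-$ have norm at most $\kappa(2r)^{Cr}$. Therefore
$$\|A_j\|\le\kappa(2r)^{Cr}e^{-j/2\kappa}\quad\text{on }[0,1]^3.$$
By (F1) in $z$, the same bound multiplied by $2(j+2)^2r^2$ holds for $\partial_zA_j$. So $W$ is continuously differentiable, $\partial_zW\preceq0$, and
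$$\|W-W_N\|+\|\partial_z(W-W_N)\|\le\kappa^4(2r)^{Cr}e^{-N/4\kappa}.$$

By (7), for some $N\le C\kappa(r\log 2r+\log\kappa)$, both $W-W_N$ and its $z$-derivative lie between $\pm\frac14\Gamma_z$. By (6), $W_N+\frac12W_0$ then satisfies (5) for $k=h+\frac12k_1$. Lemma 5 completes the proof. ∎

### 5.2 Step 2: A Nearly Positive Reproducing Formula

The construction in Step 1 is nonlinear in $k$, so we cannot take its tensor power. We use it once, for a fixed matrix-valued kernel, to obtain a linear formula.

**Lemma 8.** *Let $r\ge1$ and $0<\eta\le1$. There are finite signed measures $\mu_1,\dots,\mu_m$ on $[0,1]$, a number $0<\theta\le\eta$, and $m\times m$ kernels $G^+,G^-\in\mathcal W^d$ with $d\le(2r/\eta)^C$, such that the maps*
$$\Phi^\pm(k)=\sum_{a,b}k[\mu_a,\mu_b]\,G^\pm_{ab}$$
*satisfy $\Phi^+(k)-\Phi^-(k)=k$ for all $k\in\mathcal S^1_r$, and $\Phi^-(k_1)=\theta k_1$.*

**Proof.** We approximate $k$ by retaining its low-degree part and replacing the rest by its jump. We then correct the error by interpolation.

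*The approximation.* Let $e_0,e_1,\dots$ be the orthonormal polynomials of $H^1[0,1]$. Thus $e_0=1$, and for $j\ge1$ we have $e_j(1)=0$ and $e_j'$ is a normalized Legendre polynomial. Let $\Pi_N$ project onto degrees at most $N$. The Legendre identity $\sum_jj(j+1)\hat g_j^2=\int x(1-x)g'^2$, applied to $g=F'$, gives
$$\|\Pi_N^\perp F\|\le\|F''\|_{L_2}/N.\tag{8}$$

Define $M_g$ by $\langle f,M_gf\rangle=\int gf'^2$. This self-adjoint operator has kernel $\int_{x\vee y}^1g$ and norm at most $\sup|g|$.

Fix an integer $D\ge r$. For $0\le a<D$ put
$$\sigma_a=\sqrt D\,(\delta_{a/D}-\delta_{(a+1)/D}),\qquad b_a(x)=\binom{D-1}{a}x^a(1-x)^{D-1-a},\qquad g_k=\sum_ak[\sigma_a,\sigma_a]\,b_a.$$
Let $\Phi(k)$ be the kernel of
$$\frac1D\sum_{N=D+1}^{2D}\big(\Pi_NT_k\Pi_N+\Pi_N^\perp M_{g_k}\Pi_N^\perp\big).$$
The map $\Phi$ is linear, takes values in $\mathcal S^1_{5D}$, and satisfies $\Phi(k^\top)=\Phi(k)^\top$. We claim that, for an absolute constant $C_1\ge1$,
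$$\|k-\Phi(k)\|_*\le\beta\sup|k|,\qquad\beta:=C_1r^6/\sqrt D.\tag{9}$$

Suppose $\sup|k|\le1$. By (F1), derivatives of $k_\pm$ of order $j\le3$ are at most $Cr^{2j}$ on their triangles. By (1) and (2), $\|T_k\|\le Cr^4$. There are three error terms.

1. *Cross terms.* By (1), both $T_k$ and $T_k^*$ raise the degree of a polynomial by at most $r$. Hence
$$\Pi_N^\perp T_k\Pi_N=(\Pi_{N+r}-\Pi_N)T_k(\Pi_N-\Pi_{N-r}).$$
For $N$ in one residue class modulo $r$, these operators have mutually orthogonal ranges and mutually orthogonal initial spaces. Their sum over all $N$ therefore has norm at most $r\|T_k\|$. The same holds for $\Pi_NT_k\Pi_N^\perp$, so the cross terms contribute at most $Cr^5/D$.

2. *Replacing $T_k$ by $M_{J_k}$.* Differentiating (2) shows that $F=(T_k-M_{J_k})f$ satisfies $\|F''\|_{L_2}\le Cr^6\|f\|$. By (8), this contributes at most $Cr^6/D$.

3. *Replacing $J_k$ by $g_k$.* With $I_a=[a/D,(a+1)/D]$, (2) gives
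$$k[\sigma_a,\sigma_a]=D\int_{I_a}J_k+D\iint_{I_a^2}\partial_1\partial_2k.$$
The function $J_k$ is $Cr^4$-Lipschitz, and $\sum_ab_a(x)|a/D-x|\le2/\sqrt D$. Hence $\sup|g_k-J_k|\le Cr^4/\sqrt D$.

This proves (9).

*The form of $\Phi$.* Integration by parts gives measures $\nu_j$ with $\int f\,d\nu_j=\langle e_j,f\rangle$. Then $\Pi_NT_k\Pi_N$ has kernel $\sum_{i,j\le N}k[\nu_i,\nu_j]e_i(x)e_j(y)$. Thus $\Phi(k)=\sum_{a,b}k[\mu_a,\mu_b]G_{ab}$ for a block diagonal $G$ with two kinds of blocks:

- For each $N$, the measures $\nu_0,\dots,\nu_N$ with the block $D^{-1}[e_i(x)e_j(y)]_{i,j\le N}$. By Cauchy–Schwarz, this block lies between $0$ and $3k_1$.
- For each $a$, the measure $\sigma_a$ with the kernel of $D^{-1}\sum_N\Pi_N^\perp M_{b_a}\Pi_N^\perp$. This lies between $0$ and $k_1$.

There are at most $4D^2$ measures, each with $k_1[\mu,\mu]=1$. Divide them by $2D$ and multiply the blocks by $4D^2$. The blocks now lie between $0$ and $12D^2k_1$, and $\sum k_1[\mu,\mu]\le1$.

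*The correction.* Choose $(r+1)^2$ points $(x_l,y_l)$ which maximize the modulus of the interpolation determinant of $\mathcal S_r^1$. The associated Lagrange functions $p_l$ satisfy $\sup|p_l|\le1$. With $h_l=p_l-\Phi(p_l)$ we have $\|h_l\|_*\le\beta$ and
$$k-\Phi(k)=\sum_lk(x_l,y_l)h_l=\sum_lk(y_l,x_l)h_l^\top.$$
The second equality is the first one applied to $k^\top$ and transposed.

For each $l$, append the measures $\delta_{x_l},\delta_{y_l}$ and the block
$$\frac12\begin{bmatrix}0&h_l\\h_l^\top&0\end{bmatrix},$$
which lies between $\pm\beta k_1$. The enlarged symmetric kernel $G$ has degree at most $5D$, and
$$k=\sum_{a,b}k[\mu_a,\mu_b]G_{ab}\quad\text{for all }k\in\mathcal S_r^1,\qquad\sum_ak_1[\mu_a,\mu_a]\le17r^2.$$

Finally, take $D=\lceil(34C_1r^8/\eta)^2\rceil$, $G^-=2\beta k_1I$ and $G^+=G+G^-$. Then $\Phi^-(k_1)=\theta k_1$ with $0<\theta\le34r^2\beta\le\eta$. Moreover,
$$\beta k_1\preceq G^+\preceq15D^2k_1,\qquad1/\beta\le\sqrt D.$$
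Lemma 7 places $G^+$ in $\mathcal W^d$ with $d\le(2r/\eta)^C$. ∎

### 5.3 Step 3: Any Dimension

Let $k$ have degree $r$ on $[0,1]^n$, with $k_1\preceq k\preceq\kappa k_1$. Apply Lemma 8 with $\eta=1/(2n\kappa)$. For a multi-index $a$, let $\mu_a=\mu_{a_1}\otimes\cdots\otimes\mu_{a_n}$. For $\tau\in\{+,-\}^n$ define
$$\Phi^\tau(h)(x,y)=\sum_{a,b}h[\mu_a,\mu_b]\prod_{i=1}^nG^{\tau_i}_{a_ib_i}(x_i,y_i).$$

If $h\succeq0$, then $\Phi^\tau(h)\in\mathcal W^d$. Indeed, the block matrix $[h[\mu_a,\mu_b]]$ is then positive semidefinite. Factoring it expresses $\Phi^\tau(h)$ as a sum of kernels $A^T(G^{\tau_1}\otimes\cdots\otimes G^{\tau_n})A$ with constant $A$.

Let $\Phi_e$ and $\Phi_o$ be the sums of the $\Phi^\tau$ over those $\tau$ with an even and an odd number of minus signs, respectively. The tensor power of $\Phi^+-\Phi^-$ is the identity on $\mathcal S_r^n$, so entrywise $k=\Phi_e(k)-\Phi_o(k)$. In each coordinate, $\Phi^+$ and $\Phi^-$ multiply $k_1$ by $1+\theta$ and $\theta$. Hence
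$$\Phi_e(k_1)=(1+\rho)k_1,\qquad\Phi_o(k_1)=\rho k_1,\qquad\rho=\frac{(1+2\theta)^n-1}{2}\le\frac{e^{1/\kappa}-1}{2}\le\frac1\kappa.$$
It follows that
$$k=\Phi_e(k-k_1)+\Phi_o(\kappa k_1-k)+(1+\rho-\kappa\rho)k_1.$$
All three terms lie in $\mathcal W^d$, where $d\le(2nr\kappa)^C$. This proves Theorem 6 for $s=1$.

### 5.4 Step 4: Any Order

Let $s\ge2$. In one variable, define the isometry $U:H^s\to H^1([0,1];\mathbb R^s)$ by
$$Uf=\big(f(1),\dots,f^{(s-2)}(1),f^{(s-1)}\big),$$
where the first $s-1$ entries are constant functions. Its adjoint is
$$(U^*g)(x)=\sum_{j\le s-2}g_j(1)\frac{(x-1)^j}{j!}+\int_1^x\frac{(x-t)^{s-2}}{(s-2)!}\,g_{s-1}(t)\,dt.\tag{10}$$
We use the same letter for the $n$-fold tensor power of $U$, acting on each of the $q$ components.

Let $T$ be the operator with kernel $k$ on the RKHS of $k_s$, so that $I\preceq T\preceq\kappa I$. Then $\tilde T=UTU^*+I-UU^*$ satisfies the same bounds. Its kernel is
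$$\tilde k=U_xU_y(k-k_s)+k_1,$$
where the subscripts indicate the variable on which $U$ acts.

Since $k\preceq\kappa k_s$, the mixed derivatives of $k$ of order at most $s-1$ in each variable are continuous. Hence $\tilde k$ is a matrix-valued semiseparable kernel of degree at most $\max(r,2s-1)$. By Step 3, $\tilde k\in\mathcal W^d$ with $d\le(2nrs\kappa)^C$.

Now $T=U^*\tilde TU$, so $k=U_x^*U_y^*\tilde k$. Apply (10) to a monomial $z^ax^b\mathbf I(z-x)$. For $z<1$ the result is a polynomial in $(z,x)$ times $\mathbf I(z-x)$. For $z>1$ it is another polynomial, and the indicator equals $1$. Both have degree at most $2d+s$. Each factor of each weight is supported on one side of $z=1$, so (4) retains its form. Thus $k\in\mathcal W^{2d+s}$, which completes the proof of Theorem 6. ∎

## 6. Tessellated Kernels: Complete, Dense and Universal

In this section we draw three consequences of Theorem 6.

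### 6.1 The Weighted Kernels are Complete

**Corollary 9.** *A kernel has a representation (4) with every $P_w\succ0$ if and only if it is semiseparable and $k\succeq ck_1$ for some $c>0$.*

**Proof.** If every $P_w\succ0$, we may subtract a small $c$ from the diagonal entries belonging to the constant monomial. The weights sum to $1$, so $k\succeq ck_1$.

Conversely, Theorem 6 gives $k-\frac c2k_1\in\mathcal W^d$ for some $d\ge1$. It suffices to represent $k_1$ with positive definite matrices, and by Kronecker products we may take $n=q=1$. Let $k_I$ be the kernel (4) with every $P_w=I$. It has a storage function $W_I$ of degree $d$ in $x,y$ and $2d+1$ in $z$. Take $W_0$ with $r=d$. By (6), $W_0-\epsilon W_I$ is a storage function for $k_1-\epsilon k_I$ when $\epsilon$ is small. By Lemma 5, $k_1\in\epsilon k_I+\mathcal W^d$. ∎

### 6.2 $\mathcal K_T$ is Dense Independently of the Data

We now return to the unweighted kernels (3). Let $\overline{\mathcal S}$ be the closure of $\bigcup_r\mathcal S_r^n$ in $\|\cdot\|_*$. Call a kernel *piecewise smooth* if it has the form
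$$\sum_{S\subseteq\{1,\dots,n\}}g_S(x,y)\prod_{i\in S}|x_i-y_i|,$$
with each $g_S$ infinitely differentiable near $X\times X$.

**Theorem 10.** *Let $k^*$ be a positive scalar kernel on $X$.*

*(a) If $k^*$ is piecewise smooth, then $k^*\in\overline{\mathcal S}$.*

*(b) If $k^*\in\overline{\mathcal S}$ and $\epsilon>0$, then some $k\in\mathcal K_T$ with $P\succ0$ satisfies $k^*\preceq k\preceq k^*+\epsilon k_1$.*

*(c) The kernels in $\mathcal K_T$ with $P\succ0$ match $k^*$ if and only if $k^*\in\overline{\mathcal S}$ and $k^*\succeq ck_1$ for some $c>0$.*

**Proof.** Multiplication by a $C^1$ function is bounded on $H^1$, so in one dimension
$$\|a(x)h(x,y)b(y)\|_*\le C\|a\|_{C^1}\|h\|_*\|b\|_{C^1}.\tag{11}$$

(a) Extend each $g_S$ to a smooth periodic function and expand it in sines and cosines. The coefficients decay faster than any power. By (11), the resulting series for $k^*$ converges in $\|\cdot\|_*$. Each term lies in $\overline{\mathcal S}$, by $C^1$ approximation of its trigonometric factors by polynomials.

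(b) Choose a symmetric semiseparable $k'$ with $\|k'-k^*\|_*\le\epsilon/8$. By Theorem 6, $k'+\frac\epsilon2k_1$ has a representation (4). We remove the weights from it.

For a function $\omega$ on $[0,2]$, let $|\omega|_\circ=\sup_{[0,1]}|\omega|+\int_1^2|\omega|$. The kernel $\int_{x\vee y}^2\omega$ lies between $\pm|\omega|_\circ k_1$. By (11) and tensor products, each term of (4) depends continuously in $\|\cdot\|_*$ on its factors $w_i$, measured in $|\cdot|_\circ$.

Each $w_i$ is a limit in this norm of squares of polynomials. To see this, make $w_i$ continuous by a nonnegative change on a short interval to the right of $1$, and approximate the square root uniformly. Substituting these squares into (4) gives a kernel (3) with $P$ supported on the first block, at a cost of at most $\epsilon/8$ in $\|\cdot\|_*$. Adding a small multiple of the identity to $P$ costs at most $\epsilon/8$ more. The result satisfies $\|k-k^*-\frac\epsilon2k_1\|_*\le3\epsilon/8$, as required.

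(c) Sufficiency follows from (b). For necessity, a kernel (3) with $P\succ0$ is semiseparable and, as in Corollary 9, dominates a multiple of $k_1$. If $k^*\preceq k\preceq(1+\epsilon)k^*$, then $k^*$ also dominates a multiple of $k_1$. Moreover, $\|k^*\|_*<\infty$ and $\|k-k^*\|_*\le\epsilon\|k^*\|_*$. ∎

For example, the Laplace kernel $\exp(-\sum_i|x_i-y_i|/\ell_i)$ is piecewise smooth, because $e^{-|t|}=\cosh t-|t|\frac{\sinh t}{t}$. Its RKHS is the mixed Sobolev space of order one, so it is matched. So is its sum with any positive piecewise smooth kernel. The Gaussian kernel is covered by (b), but is not matched by TKs with $P\succ0$.

### 6.3 Universal Kernels on an Interval are Tessellated

Talitckii, Colbert and Peet (2024) showed that TKs with $P\succ0$ are universal. In one dimension there is a converse.

**Corollary 11.** *Let $k$ be a positive scalar semiseparable kernel on $[0,1]$ with $k(1,1)>0$ and $J_k>0$ on $[0,1]$. Then $k$ is universal if and only if it is a weighted TK.*

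**Proof.** Suppose $k$ is universal. By (2), $T_k$ is a compact perturbation of an invertible operator. If $T_kf=0$ with $f\neq0$, then (2) gives $f'\in H^1$. Integration by parts represents $\langle f,\cdot\rangle$ by a measure $\mu\ne0$ with $k[\mu,\mu]=0$, contrary to (F4). Thus $T_k$ is invertible, $k$ is coercive, and Theorem 6 applies.

Conversely, let $k$ have the form (4) and suppose $k[\mu,\mu]=0$. Let $p(z,x)$ stack the vectors $P_w^{1/2}Z_d(z,x)$ for the two weights supported on $[0,1]$. Then $\int_{[0,z]}p(z,x)\,d\mu(x)=0$ for almost every $z\in(0,1)$. With $F(z)=\mu([0,z])$, this reads
$$p(z,z)F(z)=\int_0^z\partial_2p(z,x)F(x)\,dx.$$
Since $|p(z,z)|^2\ge J_k(z)>0$, Gronwall's inequality gives $F=0$ almost everywhere. So $\mu$ is a multiple of $\delta_1$, and $k(1,1)>0$ forces $\mu=0$. ∎

## 7. Limits of Completeness

In this section we show that Theorem 6 fails if coercivity is replaced by universality. It fails even if the RKHS is required to contain every smooth function.

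The first example transfers a standard obstruction (see Scheiderer, 2000) to kernels. Let $n=3$, and let $M(z)$ be the Motzkin form
$$u_1^4u_2^2+u_1^2u_2^4+u_3^6-3u_1^2u_2^2u_3^2,\qquad u_i=z_i-\tfrac12,$$
which is nonnegative but not a sum of squares. The kernel
$$k(x,y)=k_2(x,y)+\int_XM(z)\mathbf I(z-x)\mathbf I(z-y)\,dz$$
is semiseparable and dominates $k_2$. Taking the jump in all three coordinates gives $M$. For a kernel (4), the same operation gives $\sum_ww(x)|P_w^{1/2}Z_d(x,x)|^2$, whose lowest-order homogeneous part at the center of the cube is a sum of squares. Hence $k$ is not a weighted TK.

One might hope to repair this with other weights or bases. The next theorem shows that, in higher dimension, no decidable repair exists.

**Theorem 12.** *Let $n=27$. Suppose a scalar semiseparable kernel with rational coefficients is promised to be either (i) positive, with an RKHS containing $C^\infty(X)$, or (ii) not positive. No algorithm decides which case holds.*

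*Consequently, let $\mathcal K_1,\mathcal K_2,\dots$ be sets of positive kernels for which membership of a rational semiseparable kernel in $\mathcal K_d$ is decidable, uniformly in $d$. Then some rational semiseparable kernel of type (i) belongs to none of them.*

The proof, given in Appendix A, is a reduction from Hilbert's tenth problem. Such reductions have been used for other positivity questions, recently by Debus and Schabert (2026). By the Tarski–Seidenberg theorem, the second statement covers every computable sequence of semidefinite descriptions with rational data and semiseparable bases.

## 8. Conclusion

We have shown that, with $3^n$ fixed weights, positive matrices parameterize every coercive semiseparable kernel on the cube, using a polynomially bounded degree in each variable. The original Tessellated Kernels are not complete, but they match every piecewise smooth kernel which is coercive of order one, with a degree that does not depend on the data. In dimension 27, no decidable parameterization extends completeness to all universal semiseparable kernels.

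Two questions remain. We do not know the best exponent in Theorem 6. We also do not know whether, on an interval, every positive semiseparable kernel whose RKHS contains the smooth functions is a weighted TK.

## Appendix A. Proof of Theorem 12

Solvability of a Diophantine equation in nine nonnegative integers is undecidable (Jones, 1982). By Gauss's theorem, every nonnegative integer is a sum of three triangular numbers. For $j\in\mathbb N^{27}$ put $\lambda_j=(j_i(j_i+1))_i$. It is therefore undecidable whether an integer polynomial $Q$ in 27 variables vanishes at some $\lambda_j$.

Fix such a $Q$, of degree $e$. In this appendix, $B$ denotes positive constants computable from $e$.

**The kernels.** Let $\mathcal L_i=-\partial_i\,x_i(1-x_i)\,\partial_i$. These operators are symmetric on $X$, with no boundary terms. The orthonormal Legendre products $L_j$ satisfy $\mathcal L_iL_j=j_i(j_i+1)L_j$. Put
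$$A=Q(\mathcal L_1,\dots,\mathcal L_n),\qquad\phi^t_z(x)=\prod_i(z_i-x_i)_+^t,\qquad t=2e+1,\qquad t'=2t+7,$$
and define
$$k_Q(x,y)=\int_YA\phi_z^t(x)\,A\phi^t_z(y)\,dz,\qquad k'(x,y)=\int_Y\phi_z^{t'}(x)\,\phi_z^{t'}(y)\,dz.$$
Both kernels are positive and semiseparable, with computable rational coefficients.

**A representation formula.** In one variable, every $f\in H^{t+1}[0,1]$ can be written as
$$f(x)=\int_0^2(z-x)_+^t\psi(z)\,dz,\qquad\|\psi\|_{L_2}\le B\|f\|_{H^{t+1}},$$
with $\psi$ linear in $f$. On $[0,1]$ take $\psi=(-1)^{t+1}f^{(t+1)}/t!$. On $(1,2]$ take the polynomial of degree at most $t$ which reproduces the Taylor polynomial of $f$ at $1$.

Using this formula with $t'$ and taking tensor products shows that the RKHS of $k'$ contains $C^\infty(X)$. In particular, $k'$ is universal. Using it with $t$, together with (F1) and the one-variable bound $\sup|L_j|=\sqrt{2j+1}$, gives
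$$L_j=\int_Y\phi_z^t\,\psi_j(z)\,dz,\qquad\|\psi_j\|_{L_2}\le B\prod_i(j_i+1)^{2t+3}.$$

**If $Q$ has no zero.** Then $|Q(\lambda_j)|\ge1$ for every $j$. Apply $A$ to the last formula and integrate against a measure $\mu$. By Cauchy–Schwarz,
$$\Big|\int L_j\,d\mu\Big|\le B\prod_i(j_i+1)^{2t+3}\,k_Q[\mu,\mu]^{1/2}.$$
The function $\prod_i(1+\mathcal L_i)^{t+3}\phi_z^{t'}$ is bounded by $B$, uniformly in $z\in Y$. Hence the Legendre coefficients of $\phi_z^{t'}$ are at most $B\prod_i(j_i+1)^{-2t-6}$, and its Legendre series converges uniformly. Summing the series gives
$$\Big|\int\phi^{t'}_z\,d\mu\Big|\le B\,k_Q[\mu,\mu]^{1/2}.$$
Thus $k'\preceq B_0k_Q$ for a positive integer $B_0$ computable from $e$ alone. The kernel $k=2B_0k_Q-k'$ dominates $k'$, so it is of type (i).

**If $Q(\lambda_j)=0$.** Take $d\mu=L_j\,dx$. Since $A$ is symmetric and $AL_j=0$, we have $k_Q[\mu,\mu]=0$. For the same kernel $k$, (F4) gives $k[\mu,\mu]=-k'[\mu,\mu]<0$, so $k$ is of type (ii). This proves the first statement.

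For the second, note that a continuous symmetric kernel which is not positive has a witness consisting of finitely many rational points and rational coefficients. If every rational kernel of type (i) belonged to some $\mathcal K_d$, we could search simultaneously for such a witness and for such a $d$. This would decide between (i) and (ii). ∎
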